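# Posterior propriety implies geometric ergodicity of the two-block sandwich algorithm for binary regression with regular normal scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Data Augmentation (DA) algorithm of Albert and Chib for binary regression updates latent responses, regression coefficients and latent precisions in turn. Pal, Khare and Hobert added a one-dimensional rescaling step to this two-block algorithm, and asked when the resulting sandwich algorithm is strictly better. We compare the two algorithms when the link and the factors of the prior are regular normal scale mixtures, meaning that the log density is concave in the log of its argument. The mixing precision of the link must have a finite mean. This covers the probit, logit and robit links, with flat, normal, Student, Laplace or horseshoe priors of fixed scale.

For every design and every data set, we prove that the sandwich chain is geometrically ergodic whenever the posterior is proper, and we characterize propriety by finitely many inequalities. If each tail is either polynomial or at least exponentially light, we also determine exactly when the DA chain is geometrically ergodic. When it is not, it converges polynomially, and we find the exact exponent for links with tail index at least two. In particular, for robit regression with a flat prior and a proper posterior, the DA chain is never geometrically ergodic and the sandwich chain always is.

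*Keywords and phrases:* Data Augmentation algorithm, sandwich algorithm, geometric ergodicity, posterior propriety, robit regression, separation

## 1 Introduction

Consider a binary regression model with coefficient vector $\beta$, in which the link and the prior are scale mixtures of normal distributions. Albert and Chib (1993) explore the posterior by introducing latent responses $z$ and latent precisions $\lambda$. One iteration of their Data Augmentation (DA) algorithm has three steps.

- Draw $z$ given $(\beta,\lambda)$.
- Draw $\beta$ given $(z,\lambda)$.
- Draw $\lambda$ given $(\beta,z)$.

This is a "two-block" DA algorithm in the terminology of Pal, Khare and Hobert (2015), and it is not reversible in general. Building on the Haar PX-DA method of Liu and Wu (1999) and Hobert and Marchev (2008), those authors multiply $z$ by a random scalar after the first step. For robit regression with a flat prior, they found that this "sandwich" algorithm has much smaller autocorrelations at almost no extra cost. They conjectured that its operator norm is no larger than that of DA in standard situations. They also asked when the improvement is strict, and how it depends on the model and the data.

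Convergence of these samplers has been studied one model at a time, mostly for reversible single-block versions. Geometric ergodicity is known for probit regression with a flat prior (Roy and Hobert (2007)) or a proper normal prior (Chakraborty and Khare (2017)). For robit regression with a proper normal prior, it was proved by Roy (2012) under restrictions on the prior and the design, and by Mukherjee, Khare and Chakraborty (2023) for more than two degrees of freedom. Román and Hobert (2012) and Wang and Roy (2018) give sufficient conditions for linear and probit mixed models.

Where these papers treat a sandwich chain, it inherits geometric ergodicity from the DA chain. The general results of Chlebicka, Łatuszyński and Miasojedow (2025) and Mak and Hobert (2026) also transfer a spectral gap from one Gibbs sampler to another. Such arguments cannot help when the DA chain has no gap. Heavy tails can have this effect in hierarchical models (Papaspiliopoulos and Roberts (2008)). Ghosh, Li and Mitra (2018) report very slow mixing for binary regression with Cauchy priors and separated data.

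*We show that the extra step creates a spectral gap whenever the posterior exists* (Theorem 1). This holds for all links and priors in the class of regular mixtures defined in Section 2, with no further condition on the design, the responses or the dimension. If the tails are polynomial or at least exponentially light, the behavior of the DA chain is governed by an explicit number $\kappa\in(0,\infty]$ (Theorem 2). The DA chain is geometrically ergodic if and only if $\kappa=\infty$. Otherwise its error after $t$ iterations is $t^{-\kappa/2+o(1)}$, provided the link has tail index at least two.

The difficulty is that the posterior may decay at different rates along many nested subspaces, and may have poles, while the extra step moves in only one direction. We construct a vector field that is a dilation up to a bounded error and respects all these subspaces. It yields a weighted Poincaré inequality, in the manner of Bakry et al. (2008) and Cattiaux et al. (2010). The Cramér–Rao inequality then transfers this to the sampler. Goyal, Deligiannidis and Kantas (2025) use a related combination of isoperimetry and regularity of conditional distributions.

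Section 2 defines the models and the Markov chains. Section 3 states and proves the two theorems. Section 4 applies them to robit regression, heavy-tailed priors and mixed models. Three technical lemmas are proved in the Appendix.

## 2 Constructing the DA and sandwich Markov chains

The *elasticity* of a positive function $f$ on $(0,\infty)$ is $\psi_f(x)=-xf'(x)/f(x)$. Call $f$ a *regular mixture* if $\psi_f$ is nondecreasing and
$$f(x)=\int_{(0,\infty)}e^{-\lambda x^2/2}\mu(d\lambda)<\infty\qquad(x>0)\tag{1}$$
for a measure $\mu$, which may be infinite.

Direct calculation shows that the normal, logistic, Student, Laplace and generalized double Pareto densities have nondecreasing elasticity. By Prékopa's theorem on marginals of log-concave functions, so does any $f$ as in (1) for which $\mu$ has a log-concave density in the variable $\log\lambda$. This includes the horseshoe and normal-gamma densities, and the powers $x^{-a}$ with $a>0$.

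Let $\eta_i=S_i\beta+c_i$, $1\le i\le m$, be affine functions of $\beta\in\mathbb R^p$. The first $n\ge0$ of them are scalar, with $S_i=s_i^T$. The others may be vector valued, and none of these others is identically zero. We study
$$\pi(\beta)\propto\prod_{i\le n}H(\eta_i)\prod_{j>n}f_j(|\eta_j|).\tag{2}$$
In binary regression, $s_i$ is the $i$th covariate vector, with its sign reversed if the response is $0$. The second product is the prior, and $m=n$ gives the flat prior. The following is assumed throughout.

**Assumption A.** Each $f_j$ is a regular mixture, with measure $\mu_j$. The link $H$ is the distribution function of $e=\xi/\sqrt\lambda$, where $\xi$ is standard normal, $\lambda>0$ is independent of $\xi$, and $E\lambda<\infty$. Its density $f$ is a regular mixture.

For $i\le n$, let $\mu_i$ be the measure representing $f$ in (1). Then (2) is the $\beta$-marginal of
$$e^{-SS/2}\,d\beta\,dz\prod_{i\le m}\mu_i(d\lambda_i),\qquad SS=\sum_{i\le n}\lambda_i(z_i-\eta_i)^2+\sum_{j>n}\lambda_j|\eta_j|^2,\tag{3}$$
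where $z\in(0,\infty)^n$. When (3) has finite mass, we also write $\pi$ for the normalized joint distribution. The state space of $\lambda_i$ is $\{\lambda:\mu_i((0,\lambda])>0\}$, which has full measure.

The DA chain on $(\beta,\lambda)$ makes the three conditional draws listed in the Introduction. The sandwich chain uses the recipe $f^1$ of Pal, Khare and Hobert (2015):

- Draw $z$ given $(\beta,\lambda)$.
- Draw $g>0$ with density proportional to $g^{n-1}\int e^{-SS(\beta',gz,\lambda)/2}d\beta'$, and replace $z$ by $gz$.
- Draw $\beta$ given $(z,\lambda)$.
- Draw $\lambda$ given $(\beta,z)$.

If every $c_i=0$, then $g^2$ has a Gamma distribution. If $n=0$, the first two steps are omitted and the two chains coincide. Let $Q$ and $Q_1$ be the Markov operators of the DA and sandwich chains. Their norms are taken on the square integrable mean-zero functions.

**Lemma 1.** *Suppose that (2) is integrable. For either algorithm and any starting point, the triple $(\beta,z,\lambda)$ obtained after one iteration has a bounded density with respect to $\pi$.*

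**Remark 1.** The other recipe of Pal, Khare and Hobert, $f^2$, redraws $|z|$ given $(z/|z|,\beta,\lambda)$ immediately after $z$ has been drawn given $(\beta,\lambda)$. This does not change the conditional law of $z$. Its transition kernel is therefore exactly $Q$.

We now define the exponents that govern both chains. For $i\le n$, let $\psi_i$ be the elasticity of $x\mapsto H(-x)$, with $\psi_i(0)=0$. For $j>n$, let $\psi_j=\psi_{f_j}$. All these functions are nondecreasing (Lemma 2 below). Put
$$\alpha_i=\psi_i(\infty)\in(0,\infty],\qquad a_j=\psi_j(0+)\in[0,\infty).$$
The common value of $\alpha_1,\dots,\alpha_n$ is the *tail index* $\nu$ of the link. It is the number of degrees of freedom for the robit link, and it is $\infty$ for the probit and logit links.

For a set $I$ of indices, let $\mathcal N_I=\bigcap_{i\in I}\ker S_i$, with $\mathcal N_\emptyset=\mathbb R^p$. A direction $\theta\ne0$ *violates* $i\le n$ if $s_i^T\theta<0$, and it violates $j>n$ if $S_j\theta\neq0$. Define
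$$\kappa(\theta)=\sum_{i\text{ violated by }\theta}\alpha_i-\dim\mathcal N_{\{i:\,S_i\theta=0\}},\qquad
\kappa=\min\{\kappa(\theta):\ s_i^T\theta>0\text{ for some }i\le n\},$$
where $\min\emptyset=\infty$. The function $\kappa(\theta)$ takes finitely many values. Consider two conditions.

**(P1)** $\kappa(\theta)>0$ for every $\theta\ne0$.

**(P2)** $\operatorname{codim}\mathcal N_I>\sum_{j\in I}a_j$ for every nonempty set of the form $I=\{j>n:\eta_j(b)=0\}$ with $b\in\mathbb R^p$.

Condition (P2) is automatic if the $f_j$ are bounded. Under (P1), every direction violates some index. Hence $\bigcap_i\ker S_i=\{0\}$, and $\min_\beta SS(\beta,gz,\lambda)$ grows quadratically in $g$ when $n\ge1$. The draws of $\beta$ and $g$ are then well defined.

## 3 Comparison of the two Markov chains

**Theorem 1.** *Under Assumption A, the posterior (2) is proper if and only if (P1) and (P2) hold. In that case $\|Q_1\|<1$, and there is a $\rho<1$ such that, for every starting point $x$ and some $C(x)<\infty$,*
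$$\|Q_1^t(x,\cdot)-\pi\|_{TV}\le C(x)\rho^t\qquad(t\ge1).$$

Call the factor $i$ *light* if $\liminf_{x\to\infty}\psi_i(x)/x>0$, and *polynomial* if $\alpha_i<\infty$.

**Theorem 2.** *Suppose that Assumption A holds, that the posterior is proper, and that every factor is light or polynomial.*

*(a) If $\kappa=\infty$, then $\|Q\|<1$, and the DA chain is geometrically ergodic from every starting point.*

*(b) If $\kappa<\infty$, then $\|Q\|=1$. For every starting point $x$, every $\epsilon>0$ and all large $t$,*
$$t^{-\kappa/\min(\nu,2)-\epsilon}\le\|Q^t(x,\cdot)-\pi\|_{TV}\le t^{-\kappa/2+\epsilon}.$$
*In particular, the distance is $t^{-\kappa/2+o(1)}$ if $\nu\ge2$.*

Below, $c$ and $C$ are positive constants that may depend on the model and the data, and may change from line to line.

### 3.1 The latent variables given $\beta$

Let $\Omega=\{\beta:\eta_j\ne0\text{ for all }j>n\}$. This set is open and has full measure, and $\pi$ is positive and $C^1$ on it. For $i\le n$, put $x_i=\max(-\eta_i,0)$ and $e_i=z_i-\eta_i$. For $j>n$, put $x_j=|\eta_j|$. Define
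$$\Psi(\beta)=1+\sum_{i\le m}\psi_i(\max(x_i,1)),\qquad D(\beta)=\max(0,\eta_1,\dots,\eta_n).$$

**Lemma 2.** *For all $i\le m$ and $x>0$, we have $0\le x\psi_i'(x)\le2\psi_i(x)$. For $\beta\in\Omega$, $i\le n$ and $j>n$,*
$$E[\lambda_j^2|\eta_j|^4\mid\beta]\le C\Psi^2,\qquad E[\lambda_i^2e_i^4\mid\beta]\le C\Psi^2,\qquad
E[\lambda_i^2e_i^2\mid\beta]\le\begin{cases}C,&x_i\le1,\\ C\Psi^2/x_i^2,&x_i>1.\end{cases}$$

When the posterior is proper, let $P_\beta$, $P_{\beta,\lambda}$, $P_{\beta,z}$ and $P_{z,\lambda}$ denote conditional expectation given the indicated variables. These are orthogonal projections on $L^2(\pi)$.

**Lemma 3.** *For all $\phi\in L^2(\pi)$,*
$$\|\phi-P_\beta\phi\|\le C\big(\|\phi-P_{\beta,\lambda}\phi\|+\|\phi-P_{\beta,z}\phi\|\big).$$

### 3.2 Constructing the vector field

For a vector field $W$ and a function $G$, write $WG=W\cdot\nabla G$.

**Lemma 4.** *Assume (P1) and (P2), and fix $q\in(0,\kappa)$. There are a smooth vector field $W$ on $\mathbb R^p$, a compact set $K\subset\Omega$ and a bounded function $\sigma$ with the following properties, where $\Delta=-\operatorname{div}(\pi W)/\pi$.*

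*(a) $\Delta\ge c\Psi$ on $\Omega\setminus K$.*

*(b) $|s_i^TW-\sigma\eta_i|\le C$ for $i\le n$, and $|S_jW|\le C|\eta_j|$ for $j>n$.*

*(c) There are smooth functions $0\le\zeta_R\uparrow1$ on $\Omega$, with compact support in $\Omega$, such that $W\zeta_R\le0$.*

*(d) For some $B$, we have $q\,s_i^TW\le\eta_i\Delta$ whenever $i\le n$ and $\eta_i>B$.*

The same $\sigma$ serves for all $i$ in (b). This is why a one-dimensional group will suffice.

*Proof.* We first choose a large $M$, and then a small $\delta\in(0,1)$. In this proof, constants in $O(\cdot)$ depend on neither parameter. The notation $o(1)$ refers to $M\to\infty$, uniformly in $\beta$ and $\delta$.

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $[-\infty,1]$ and $1$ on $[2,\infty]$. For index sets $I\subseteq J$ and a scale $\ell>0$, put
$$\chi=\prod_{i\in I}\varphi\Big(\frac1M\log\frac{\ell}{|\eta_i|}\Big)\prod_{i\in J\setminus I}\varphi\Big(\frac1M\log\frac{|\eta_i|}{\ell}\Big).$$
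This function is smooth. Where it is positive,
$$|\eta_i|\le\ell e^{-M}\quad(i\in I),\qquad|\eta_i|\ge\ell e^M\quad(i\in J\setminus I).$$
Let $W$ be the sum of the following terms $\chi w$, over $1\le k\le m+1$ and all the indicated sets $I$.

- *Large scales.* Take $J=\{1,\dots,m\}$, $I\ne J$ and $\ell=e^{4Mk}$. Let $w(\beta)$ be the orthogonal projection of $\beta$ onto $\mathcal N_I$.
- *Small scales.* Take $J=\{n+1,\dots,m\}$, $I\ne\emptyset$ and $\ell=\delta e^{-4Mk}$. Let $w(\beta)=b-\beta$, where $b$ is the point of the affine space $\{\eta_j=0\text{ for all }j\in I\}$ nearest to $\beta$. If this space is empty, then $\chi\equiv0$ for small $\delta$, and we omit the term.

Let $\sigma$ be the sum of the large-scale cutoffs $\chi$.

*Step 1: a large-scale term.* Where $\chi>0$, we have $|\beta-w|=O(\sum_{i\in I}|S_i\beta|)=O(\ell)$. Thus
$$S_iw=\eta_i+O(\ell)\ \text{ for all }i,\qquad S_iw=0\ \text{ for }i\in I.\tag{4}$$
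For $i\notin I$, the error in (4) is $O(e^{-M}|\eta_i|)$. It follows that $w\cdot\nabla\chi=O(1/M)$.

For large $M$, it also follows that the direction $\theta=w(\beta)$ satisfies $\{i:S_i\theta=0\}=I$. It violates exactly those $i\notin I$ with $x_i>0$, and each of these has $x_i\ge e^M$.

We have $\operatorname{div}w=\dim\mathcal N_I$. Also $\eta f(\eta)/H(\eta)\to0$ as $\eta\to\infty$, because $f$ is decreasing and integrable on $(0,\infty)$. Therefore
$$-\frac{\operatorname{div}(\pi\chi w)}{\pi}=\chi\Big\{(1+o(1))\sum_{i\notin I}\psi_i(x_i)-\dim\mathcal N_I\Big\}+o(1).\tag{5}$$
For large $M$, the expression in braces exceeds any fixed number smaller than $\kappa(\theta)$.

*Step 2: a small-scale term.* Where $\chi>0$, we have $|w|=O(\ell)=O(\delta)$ and
$$S_jw=-\eta_j\quad(j\in I),\qquad|S_jw|=O(e^{-M}|\eta_j|)\quad(j\in J\setminus I).\tag{6}$$
Again $w\cdot\nabla\chi=O(1/M)$. Moreover $\{j>n:\eta_j(b)=0\}=I$ for large $M$, so (P2) applies to $I$.

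The contributions to $w\cdot\nabla\log\pi$ are as follows.

- Each $j\in I$ contributes $\psi_j(x_j)=a_j+o(1)$.
- Each $j\in J\setminus I$ contributes $O(e^{-M})$ if $x_j\le1$, and $O(\delta\Psi)$ otherwise.
- Each $i\le n$ contributes $O(\delta\Psi)$, since $f(\eta_i)/H(\eta_i)=O(\Psi)$.

As $\operatorname{div}w=-\operatorname{codim}\mathcal N_I$, we obtain
$$-\frac{\operatorname{div}(\pi\chi w)}{\pi}=\chi\Big\{\operatorname{codim}\mathcal N_I-\sum_{j\in I}a_j\Big\}+o(1)+O(\delta\Psi).\tag{7}$$

*Step 3: summing the terms.* Put $B_0=e^{4M(m+2)}$ and
$$K=\{\beta:\ |\eta_i|\le B_0\text{ for all }i,\ \ |\eta_j|\ge\delta/B_0\text{ for all }j>n\}.$$
In either family of scales, the $m+1$ intervals $(\ell e^{-2M},\ell e^{2M})$ are disjoint. One of them therefore contains none of the numbers $|\eta_i|$. At that scale, $\chi=1$ for $I=\{i\in J:|\eta_i|<\ell\}$. So a large-scale cutoff equals $1$ if some $|\eta_i|>B_0$, and its set $I$ excludes all such $i$. Similarly, a small-scale cutoff equals $1$ if $|\eta_j|<\delta/B_0$ for some $j>n$.

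By (P1) and (P2), there is an $\epsilon_0>0$ such that all the braces in (5) and (7) exceed $2\epsilon_0$ for large $M$. Summing gives, on $\Omega\setminus K$,
$$\Delta+O(\delta\Psi)\ge\max\{\epsilon_0,\ \Psi/2-C_M\}\ge2c_M\Psi,$$
where $C_M$ and $c_M$ do not depend on $\delta$. For the bound $\Psi/2-C_M$, we use (5) for the indices with $x_i>B_0$, and $\psi_i(\max(x_i,1))\le\psi_i(B_0)$ for the others. Taking $\delta$ small proves (a) with $c=c_M$. Part (b) follows from (4) and (6).

For (c), take
$$\zeta_R=\big(1-\varphi(|\beta|/R)\big)\prod_{j>n}\varphi(R|\eta_j|)$$
with $R$ large. When $|\beta|$ is large, $\sigma\ge1$ and $W-\sigma\beta$ is bounded, so $W|\beta|\ge0$. When $|\eta_j|$ is very small, every term with $\chi>0$ has $j\in I$, so $W|\eta_j|\le0$ by (4) and (6). Hence $W\zeta_R\le0$.

For (d), choose $q<q'<q''<\kappa$, and suppose that $\eta_i>B_0$. Then $\sigma\ge1$. Every large-scale term with $\chi>0$ has $s_i^T\theta>0$, and hence $\kappa(\theta)\ge\kappa$. Thus $\Delta+O(\delta\Psi)\ge q''\sigma$ for large $M$. Since $\Psi\le\Delta/c_M$, a small $\delta$ gives $\Delta\ge q'\sigma$. Finally, $s_i^TW\le\sigma\eta_i+C$ by (b), which proves (d) for large $B$. ∎

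For a nonnegative locally Lipschitz function $G$ on $\Omega$, integration by parts and part (c) give
$$\int\zeta_R\,G\Delta\,d\pi\le\int\zeta_R\,WG\,d\pi.\tag{8}$$
This does not require $\pi$ to have finite mass.

**Lemma 5.** *The posterior is proper if and only if (P1) and (P2) hold. If it is proper and $\kappa<\infty$, then $\pi(D>R)\le R^{-\kappa+o(1)}$ as $R\to\infty$. In that case there is also an $i\le n$ with $\pi(\eta_i>R)\ge cR^{-\kappa}$ for large $R$.*

*Proof.* Under (P1) and (P2), take $G=1$ in (8). Lemma 4(a) gives $\pi(\Omega\setminus K)\le C\pi(K)<\infty$.

Conversely, let $\kappa(\theta)<\infty$ and put $\mathcal N=\mathcal N_{\{i:S_i\theta=0\}}$. Consider the points $\beta=y+y'$ for which $y'\in\mathcal N^\perp$, $|y'|\le1$, and $y$ lies in a narrow cone about $\theta$ in $\mathcal N$, with $|y|\ge R$. For large $R$, the factors not violated by $\theta$ are bounded below on this set. Each violated factor is at least $c|y|^{-\alpha_i}$, because $\psi_i\le\alpha_i$. The mass of the set is therefore at least
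$$c\int_R^\infty u^{-\kappa(\theta)-1}du.$$
This proves that (P1) is necessary. If $s_i^T\theta>0$, then $\eta_i\ge c|y|$ on the set, which proves the lower tail bound.

Next, let $b$ and $I$ be as in (P2). For $x\le1$ we have $f_j(x)\ge f_j(1)x^{-a_j}$. Hence, near $b$,
$$\pi(\beta)\ge c\operatorname{dist}(\beta,b+\mathcal N_I)^{-\sum_{j\in I}a_j}.$$
So (P2) is necessary.

For the upper tail bound, take $0<q_0<q<\kappa$ and $i\le n$. Enlarge $B$ so that $\{\eta_i>B\}$ is disjoint from $K$, and put $G=\min(\max(\eta_i,B),L)^{q_0}$ with $L>B$. By Lemma 4(d), $WG\le(q_0/q)G\Delta\,1_{\{\eta_i>B\}}$. Now (8) and Lemma 4(a) show that $\int_{\{\eta_i>B\}}\zeta_RG\,d\pi$ is bounded uniformly in $R$ and $L$. Thus $ED^{q_0}<\infty$, and Markov's inequality completes the proof. ∎

### 3.3 Variance inequalities

From now on the posterior is proper. For a bounded function $h(z,\lambda)$, put
$$F(\beta)=E[h\mid\beta],\qquad v(\beta)=\operatorname{Var}(h\mid\beta).$$
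Call $h$ *invariant* if $h(gz,\lambda)=h(z,\lambda)$ for all $g>0$.

**Lemma 6.** *The following inequalities hold, with $C$ independent of $h$ and $R$.*

*(a) If $h$ is invariant, then $\operatorname{Var}h\le C\,Ev$.*

*(b) For every $h$ and every $R\ge1$, $\operatorname{Var}h\le CR^2Ev+C\|h\|_\infty^2\,\pi(D>R)$.*

*(c) If $D/\Psi$ is bounded, then $\operatorname{Var}h\le C\,Ev$ for every $h$.*

*Proof.* Since $\operatorname{Var}h=\operatorname{Var}F+Ev$, it suffices to bound $\operatorname{Var}F$.

Lemmas 2 and 4(b) give $|W\Psi|\le C\Psi$. For a sufficiently large constant $A$, Lemma 4(a) therefore gives
$$\frac{\Delta}{A+\Psi}+\frac{W\Psi}{(A+\Psi)^2}\ge c-C1_K.$$
Let $G$ be bounded and locally Lipschitz on $\Omega$. Apply (8) to $G^2/(A+\Psi)$, use the inequality $2|ab|\le ca^2/2+2b^2/c$, and let $R\to\infty$. This yields
$$EG^2\le C\,E[G^2;K]+C\,E\big[(WG)^2/\Psi^2\big].\tag{9}$$

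The conditional density $p(z,\lambda\mid\beta)$ is positive and continuous in $\beta$ on the compact set $K$. Its infimum over $K$ is thus a positive multiple of a probability density. Let $\bar h$ be the mean of $h$ under that density. By Jensen's inequality,
$$(F-\bar h)^2\le Cv\quad\text{on }K.\tag{10}$$

Differentiating the conditional density shows that $F$ is $C^1$ on $\Omega$, with
$$WF=\operatorname{Cov}\Big(h,\ \sum_{i\le n}\lambda_ie_i\,s_i^TW-\sum_{j>n}\lambda_j\,\eta_j^TS_jW\ \Big|\ \beta\Big).\tag{11}$$
By Lemma 4(b), $|s_i^TW|\le C(1+|\eta_i|)$. The Cauchy–Schwarz inequality and Lemma 2 now give
$$(WF)^2\le C(\Psi^2+D^2)v.\tag{12}$$
Taking $G=F-\bar h$ in (9) and using (10) and (12) proves (c).

For (b), take $G=(F-\bar h)\omega$, where $\omega=\min\{1,\max(2-D/R,0)\}$. Since $|WD|\le C(1+D)$, we have $|W\omega|\le C1_{\{D>R\}}$. So (12) gives
$$(WG)^2/\Psi^2\le CR^2v+C\|h\|_\infty^21_{\{D>R\}}.$$
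As $G=F-\bar h$ on $\{D\le R\}$, part (b) follows from (9) and (10).

Finally, suppose that $h$ is invariant. The integral of $h$ against $g^np(gz,\lambda\mid\beta)$ then does not depend on $g$. Differentiating at $g=1$, both for $h$ and for the constant function, gives
$$\operatorname{Cov}\Big(h,\sum_{i\le n}\lambda_ie_iz_i\ \Big|\ \beta\Big)=0.$$
Subtract $\sigma$ times this identity from (11). The $i$th term of the first sum becomes
$$\lambda_ie_i(s_i^TW-\sigma\eta_i)-\sigma\lambda_ie_i^2.$$
By Lemmas 2 and 4(b), its conditional second moment is at most $C\Psi^2$. Hence $(WF)^2\le C\Psi^2v$, without the term $D^2$. Taking $G=F-\bar h$ in (9) proves (a). ∎

### 3.4 Proof of Theorem 1

The propriety criterion is in Lemma 5. In polar coordinates, the extra step redraws $|z|$ given $(z/|z|,\lambda)$. Together with the following draw of $\beta$, it is therefore the conditional expectation $P_*$ given $(z/|z|,\lambda)$. When $n=0$, we read this as conditioning on $\lambda$. On functions of $(\beta,z,\lambda)$, the two algorithms have the operators
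$$T=P_{\beta,\lambda}P_{z,\lambda}P_{\beta,z},\qquad T_1=P_{\beta,\lambda}P_*P_{\beta,z}.$$
Their restrictions to functions of $(\beta,\lambda)$ are $Q$ and $Q_1$.

Let $\mathcal E(\phi)$ be the sum of $\|\phi-P\phi\|^2$ over the three factors $P$ of $T$, and define $\mathcal E_1$ in the same way for $T_1$. We use the standard inequality
$$\mathcal E(\phi)\le9\big(\|\phi\|^2-\|T\phi\|^2\big);\tag{13}$$
see, for example, Chlebicka, Łatuszyński and Miasojedow (2025). To check it, let $\phi_0=\phi,\phi_1,\phi_2,\phi_3=T\phi$ be the successive projections. Then $\sum_k\|\phi_{k-1}-\phi_k\|^2=\|\phi\|^2-\|T\phi\|^2$, and the distance from $\phi$ to the range of the $k$th projection is at most $\|\phi-\phi_k\|$. The same argument applies to $T^*$, and to $T_1$ with $\mathcal E_1$.

Let $\phi$ be bounded, and put $h=P_*\phi$, which is invariant. By Lemma 3,
$$Ev=\|h-P_\beta h\|^2\le\|h-P_\beta\phi\|^2\le C\mathcal E_1(\phi).\tag{14}$$
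Lemma 6(a) gives
$$\operatorname{Var}\phi\le2\operatorname{Var}h+2\|\phi-h\|^2\le C\mathcal E_1(\phi).$$
Bounded functions are dense in $L^2(\pi)$. So (13) shows that $T_1$ has norm less than one on mean-zero functions, and the same holds for $Q_1$. Lemma 1 converts this into the total variation bound from every starting point. ∎

### 3.5 Proof of Theorem 2

*Part (a).* Let $\mathcal C$ be the polyhedral cone consisting of $0$ and the directions that violate no light factor. Every nonzero $\theta\in\mathcal C$ has $\kappa(\theta)<\infty$. Since $\kappa=\infty$, it follows that $s_i^T\theta\le0$ for all $\theta\in\mathcal C$ and all $i\le n$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the total violation of its defining constraints. Therefore
$$D\le C\big(1+\operatorname{dist}(\beta,\mathcal C)\big)\le C\Big(1+\sum_{i\text{ light}}x_i\Big)\le C\Psi.$$
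Now repeat Section 3.4 with $h=P_{z,\lambda}\phi$, using Lemma 6(c).

*Part (b), upper bound.* Fix $q\in(0,\kappa)$. Use the analogue of (14) with $h=P_{z,\lambda}\phi$, together with Lemmas 5 and 6(b). For $\|\phi\|_\infty\le1$ and $R\ge1$, this gives
$$\operatorname{Var}\phi\le CR^2\mathcal E(\phi)+CR^{-q}.$$
This is a weak Poincaré inequality, which we iterate as in Röckner and Wang (2001) and Andrieu et al. (2022). By (13), the sequence $u_t=\operatorname{Var}(T^t\phi)$ satisfies $u_t\le CR^2(u_t-u_{t+1})+CR^{-q}$. Hence
$$u_t\le e^{-t/(CR^2)}+CR^{-q}.$$
Taking $R=\sqrt t/\log t$ gives $u_t\le t^{-q/2+o(1)}$, uniformly in $\phi$. The same bound holds for $T^*$.

Let $\phi_x$ be the bounded density from Lemma 1. Then
$$|\langle\phi_x-1,T^{2t}\phi\rangle|^2\le\operatorname{Var}(T^{*t}\phi_x)\operatorname{Var}(T^t\phi)\le t^{-q+o(1)}.$$
Total variation distance is nonincreasing in $t$, and $q<\kappa$ was arbitrary. This proves the upper bound.

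*Part (b), lower bound.* Take the index $i$ from Lemma 5. Let $\phi(\beta)$ equal $0$ when $\eta_i\le R$, equal $1$ when $\eta_i\ge2R$, and be linear in $\eta_i$ in between. Let $\beta'$ be a conditionally independent copy of $\beta$ given $(z,\lambda)$. By symmetry,
$$\mathcal E(\phi)=\tfrac12E\big(\phi(\beta)-\phi(\beta')\big)^2\le E\Big[1_{\{\eta_i>R\}}\min\Big\{1,\frac{(s_i^T(\beta-\beta'))^2}{R^2}\Big\}\Big].$$
Given $(z,\lambda)$, the variable $s_i^T(\beta-\beta')$ is centered normal, with variance
$$2s_i^T\Big(\sum_k\lambda_kS_k^TS_k\Big)^{-1}s_i\le\frac2{\lambda_i}.$$
Its square is thus at most $2(\log R)^2/\lambda_i$, except on an event whose probability is smaller than every power of $1/R$.

Given $\beta$ with $\eta_i>0$, the law of $\lambda_i$ is at most twice the mixing law in Assumption A. Under that law, $E\lambda^{-q/2}=E|e|^q/E|\xi|^q<\infty$ for $0<q<\nu$. Write $\nu_*=\min(\nu,2)$. Using $\min(1,y)\le y^{q/2}$ for $q<\nu_*$, together with Lemma 5, we find
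$$\mathcal E(\phi)\le R^{-\kappa-\nu_*+o(1)}.\tag{15}$$

Next we use the argument behind the union bound of Gao (2015). Let $d_1,\dots,d_{3t}$ be the successive decrements when the $3t$ projections in $T^t$ are applied to $\phi$. Put $a=\langle\phi,\phi-T^t\phi\rangle$. Each $d_k$ is orthogonal to the range of the $k$th projection, so
$$a^2=\Big(\sum_k\langle\phi,d_k\rangle\Big)^2\le t\,\mathcal E(\phi)\sum_k\|d_k\|^2.$$
Also $\sum_k\|d_k\|^2=\|\phi\|^2-\|T^t\phi\|^2\le2a$. Hence the stationary chain satisfies
$$E\big(\phi(\beta_t)-\phi(\beta_0)\big)^2=2a\le4t\,\mathcal E(\phi).$$

Now start the DA chain at $x$. The first $z$ is truncated normal, and the first $\beta$ is normal with fixed covariance and with mean affine in $z$. So $P_x(\eta_i(\beta_1)>R)\le Ce^{-cR^2}$, with constants depending on $x$. By Lemma 1 and (15),
$$P_x\big(\eta_i(\beta_{t+1})>2R\big)\le Ce^{-cR^2}+tR^{-\kappa-\nu_*+o(1)}.$$
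With $R=t^{1/\nu_*+\epsilon}$, the right side is $o(R^{-\kappa})$. On the other hand, $\pi(\eta_i>2R)\ge cR^{-\kappa}$. Since $\epsilon>0$ is arbitrary, the lower bound follows.

Finally, $\|Q\|<1$ and Lemma 1 would imply geometric convergence. Hence $\|Q\|=1$. ∎

## 4 Applications

### 4.1 Bayesian robit regression

Let $H$ be the $t$ distribution function with $\nu>0$ degrees of freedom, and take a flat prior. By Theorem 1, the posterior is proper exactly when
$$\kappa(\theta)=\nu\,\#\{i:s_i^T\theta<0\}-p+\operatorname{rank}\{s_i:s_i^T\theta=0\}>0\qquad\text{for all }\theta\ne0.$$
Unlike the sufficient condition of Chen and Shao (2001), this criterion involves no moment assumption on the link.

Every $\kappa(\theta)$ is finite here, so $\kappa<\infty$ whenever the posterior is proper. *For every such data set, Albert and Chib's chain converges only polynomially, while the sandwich chain converges geometrically.* In particular,
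$$\|Q_1\|<\|Q\|=1.$$
This proves the conjecture of Pal, Khare and Hobert, in strict form, for their robit model.

Under a proper normal prior, every direction violates a light factor, so $\kappa=\infty$. Both two-block chains are then geometrically ergodic for every $\nu>0$, including the Cauchy link.

### 4.2 Probit and logistic regression with heavy-tailed priors

Consider the probit link, or the logit link with the scale mixture representation of Holmes and Held (2006). Give the coefficients independent Cauchy priors, as recommended by Gelman et al. (2008), or independent horseshoe priors with fixed scale. The link is light, and each prior factor is polynomial with $\alpha_j=2$. The posterior is proper, so the sandwich chain is geometrically ergodic for all $n$ and $p$.

Call $\theta$ *separating* if $s_i^T\theta\ge0$ for all $i$, with at least one strict inequality. By Theorem 2, the DA chain is geometrically ergodic if and only if there is no separating direction. Otherwise its error is $t^{-\kappa/2+o(1)}$, where
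$$\kappa=\min_{\theta\text{ separating}}\Big(2\,\#\{k:\theta_k\ne0\}-\dim\mathcal N_{\{i:S_i\theta=0\}}\Big).$$
If a coordinate direction is separating, then $\kappa=1$, and the error is $t^{-1/2+o(1)}$. A separating direction always exists when the $s_i$ are linearly independent, as is typical when $p\ge n$.

### 4.3 Mixed models

Let a $d$-dimensional subvector $u$ of $\beta$ be a normal random effect with precision $\lambda$. Give $\lambda$ the possibly improper prior $\lambda^{k-1}e^{-l\lambda}$, where $l\ge0$. Posterior propriety requires $k+d/2>0$. The resulting factor is proportional to $(2l+|u|^2)^{-k-d/2}$, which is a regular mixture. Theorem 1 therefore applies to probit, logit and robit mixed models with any number of such variance components.

A normal likelihood with unknown error precision is a factor of the same form, with $u$ replaced by the residual vector. Taking $n=0$, we find that the block Gibbs sampler for the linear mixed model of Román and Hobert (2012) is geometrically ergodic whenever its posterior is proper and its priors have this form.

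**Remark 2.** The constants in our proofs depend on the data, and we give no bound on the geometric rate as $n$ and $p$ grow. For links with $\nu<2$, the two exponents in Theorem 2(b) differ, and the exact polynomial rate remains open. The form (3) also excludes an unknown global scale that multiplies local scales, as in the quantile regression example of Pal, Khare and Hobert.

## Appendix: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Conditions (P1) and (P2) hold by Lemma 5, whose proof does not use the present lemma. Fix the starting point $(\beta_0,\lambda_0)$, and let constants depend on it. Put
$$\bar p(z)=\int e^{-SS(\beta,z,\lambda_0)/2}d\beta=C\exp\Big\{-\tfrac12\min_\beta SS(\beta,z,\lambda_0)\Big\}.$$
The first draw of $z$ has density $Ce^{-SS(\beta_0,z,\lambda_0)/2}\le C\bar p(z)$. The extra step preserves the measure $\bar p(z)\,dz$, and so it preserves this bound.

After $\beta$ is drawn, the pair $(\beta,z)$ therefore has density at most $Ce^{-SS(\beta,z,\lambda_0)/2}$. Any mixture (1) satisfies $f(x)\ge\mu((0,\lambda])e^{-\lambda x^2/2}$. Applying this to each factor bounds the density by $C\pi(\beta,z)$. The final draw of $\lambda$ is from its conditional distribution under $\pi$, which completes the proof. ∎

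**Proof of Lemma 2.** For any mixture (1), let $E_x$ and $\operatorname{Var}_x$ refer to the law of $\lambda$ proportional to $e^{-\lambda x^2/2}\mu(d\lambda)$. Differentiation gives
$$\psi_f(x)=E_x[\lambda x^2],\qquad x\psi_f'(x)=2\psi_f(x)-\operatorname{Var}_x(\lambda x^2).$$
Thus $x\psi_f'\le2\psi_f$ always holds, and regularity gives
$$\operatorname{Var}_x(\lambda x^2)\le2\psi_f(x).\tag{16}$$
This proves the assertions for $j>n$.

Now let $i\le n$. Given $\beta$, the pair $(e_i,\lambda_i)$ is distributed as $(e,\lambda)$ in Assumption A, conditioned on $e>-\eta_i$. Note that $\lambda e^2=\xi^2$ and $\psi_i(x)=xf(x)/H(-x)$. Integrate the truncated second and fourth moments of the normal distribution over $\lambda$. For $x>0$, this gives
$$E[\xi^2\mid e>x]=1+\psi_i(x),\qquad E[\xi^4\mid e>x]=3+\psi_i(x)\big(3+\psi_f(x)\big).$$
The first expectation also equals $E[\psi_f(e)\mid e>x]$. Hence $\psi_i$ is nondecreasing and $\psi_f\le1+\psi_i$. It follows that $E[\xi^4\mid e>x]\le C(1+\psi_i(x))^2$.

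Since $e_i>x_i$ when $x_i>1$, this proves both moment bounds in that case. When $x_i\le1$, the conditioning event has probability at least $H(-1)$. The bounds then follow from $E\xi^4=3$ and $E[\lambda^2e^2]=E\lambda<\infty$.

Finally, polar coordinates give, for $y>0$,
$$P(\xi>y)=C\int_0^\infty e^{-y^2(1+u^2)/2}\frac{du}{1+u^2}.$$
So $x\mapsto H(-x)$ is itself of the form (1), and $x\psi_i'\le2\psi_i$. ∎

**Proof of Lemma 3.** We first show that the maximal correlation of $e$ and $\lambda$, conditionally on $e>y$, is bounded away from one uniformly in $y\in\mathbb R$. For bounded $h(\lambda)$, put $F(x)=E_xh$ and $v(x)=\operatorname{Var}_xh$. It suffices to prove
$$\operatorname{Var}\big(F(|e|)\mid e>y\big)\le C\,E\big[v(|e|)\mid e>y\big],\tag{17}$$
with $C$ independent of $h$ and $y$.

Since $xF'(x)=-\operatorname{Cov}_x(h,\lambda x^2)$, inequality (16) gives $(xF')^2\le2\psi_fv$. As $f$ is integrable, there is an $x_0$ with $\psi_f(x_0)>1$. Let $b\ge x_0$. Integrate by parts using $-(xf)'=(\psi_f-1)f$, and apply the Cauchy–Schwarz inequality. This gives
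$$\int_b^\infty(F-F(b))^2(\psi_f-1)f\le4\int_b^\infty\frac{(xF')^2}{\psi_f-1}f\le C\int_b^\infty vf.\tag{18}$$
For $y\ge x_0$, taking $b=y$ proves (17).

Suppose that $y<x_0$. Since $f(0)<\infty$, the argument for (10) gives a constant $\bar h$ with $(F-\bar h)^2\le Cv$ on $[0,2x_0]$. Choose $b\in[x_0,2x_0]$ with $v(b)\le C\int_{x_0}^{2x_0}vf$. Then (18) gives
$$\int_{2x_0}^\infty(F-\bar h)^2f\le C\int_{x_0}^\infty vf.$$
Splitting at $|e|=2x_0$ and using the symmetry of $f$, we obtain
$$E\big[(F(|e|)-\bar h)^2;\,e>y\big]\le C\,E\big[v(|e|);\,e>y\big].$$
This proves (17) in the remaining case.

Given $\beta$, the pairs $(z_i,\lambda_i)$ for $i\le n$ and the variables $\lambda_j$ for $j>n$ are independent. The maximal correlation for a collection of independent pairs is the largest of the individual maximal correlations (Witsenhausen (1975)). Hence there is a $\rho_0<1$ such that
$$\|P_{\beta,\lambda}P_{\beta,z}\phi-P_\beta\phi\|\le\rho_0\|\phi-P_\beta\phi\|.$$
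By the triangle inequality,
$$(1-\rho_0)\|\phi-P_\beta\phi\|\le\|\phi-P_{\beta,\lambda}P_{\beta,z}\phi\|\le\|\phi-P_{\beta,\lambda}\phi\|+\|\phi-P_{\beta,z}\phi\|.\qquad∎$$
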